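# Simultaneous Inference in Non-Sparse High-Dimensional Linear Models: Optimal Power in Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of regression coefficients can be tested without sparsity of the coefficients, provided that each tested covariate has an $s$-sparse regression on the untested ones. We determine which deviations can be detected in this setting. We construct a polynomial-time test that controls the Type I error in finite samples for $s\lesssim n/\log p$. The nuisance coefficients are unrestricted, and the errors need no moments. The power of the test is governed by one explicit norm of the deviation. When $p$ is sufficiently large, we prove a converse for every profile of the deviation. It is sharp up to a constant for a wide range of group sizes, and up to $\sqrt{\log p}$ otherwise. A single test is therefore minimax rate-optimal in all symmetric norms and at all sparsity levels of the deviation.

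**Keywords:** Non-sparse models, Group of parameters, Minimax testing, Symmetric norms, U-statistics

**MSC Classification:** 62F03, 62C20, 62J15

## 1 Introduction

Many regression studies record far more covariates than observations. Inference for such data usually assumes that few coefficients are nonzero and corrects the bias of a penalized estimator. Zhang and Zhang (2014) and van de Geer et al. (2014) developed this approach for individual coefficients; Zhang and Cheng (2017) treated large groups; Cai and Guo (2017) found the optimal length of confidence intervals; Xie and Huang (2026) studied separation rates for one linear functional with general loadings.

Sparsity of the coefficients can be traded for sparsity of the regressions among the covariates. Zhu and Bradic (2018) and Shah and Bühlmann (2023) obtained valid tests in this way. Zhu and Bradic (2017) gave a maximum test for groups, with sup-norm optimality in certain models that mix sparse and dense signals. For one coefficient, Bradic, Fan and Zhu (2022) identified the minimax rate $n^{-1/2}+s\log p/n$ under Gaussian errors and a bounded coefficient norm.

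Our starting point is Shi, Li and Zhang (2022), who test
$$H_0:\beta_G=\beta_G^0$$
for an arbitrary group $G$ of size $k$. Their maximum test has asymptotic size $\alpha$ when $s=o(\sqrt{n/\log^3p})$. Their power theorem requires a sup-norm signal of order $\sqrt{\log p/n}$, errors with more than two moments, and $\|\beta_{-G}\|_0=o(\sqrt n/\log p)$. In particular, it does not cover dense nuisance coefficients.

A gene set may act through one strong effect, many weak effects, or a mixture of the two. Neither the one-coefficient rate nor a sup-norm condition says which of these patterns can be detected. We show that the answer is given by the norm
$$N(a)=\sup_{r=2,4,6,\dots}\frac{\|a\|_r}{\sqrt r\,k^{1/(2r)}+b\,k_*^{1/r}},\qquad b=\frac{s\log p}{\sqrt n},\quad k_*=\min\{k,\,n/b^2\}.\tag{1.1}$$
Our test rejects with high probability whenever the standardized deviation has large $N$. Conversely, under the conditions of Theorem 3, any profile with small $N$ is dominated by a deviation that escapes detection. The case $k=1$ recovers the rate of Bradic, Fan and Zhu. For groups, the optimal rate can exceed both the nuisance-free rate and the one-coefficient bias by a power of $k$.

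Several ingredients come from earlier work.

- U-statistics for even norms, combined with a maximum, appear in He et al. (2021) and Zhang, Wang and Shao (2023). Kock and Preinerstorfer (2023) also combine norms.
- Our estimator of the dense nuisance adapts the potential method of online learning (Cesa-Bianchi and Lugosi, 2006), as used for calibration by Gupta et al. (2022).
- Moment matching follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Ingster (2001) and Kania et al. (2025) use it for a Gaussian mean whose null hypothesis is a ball.
- Hiding a bias in sparse regressions goes back to Ren et al. (2015), Cai and Guo (2017) and Bradic, Fan and Zhu (2022). Lemma 5 extends this from one coordinate to a whole bias vector.

Section 2 presents the test and the main results. Section 3 treats two samples, and Section 4 evaluates the rates in an example. Section 5 concludes. All proofs are in the Supplement.

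## 2 One-sample simultaneous inference

### 2.1 Notations

We write $\|\cdot\|_r$ for vector norms, $\|\cdot\|_0$ for the support size and $\|\cdot\|_{\rm op}$ for the spectral norm. The $j$-th column of a matrix $P$ is $P_j$. The moduli of the entries of $a$, in decreasing order, are $a_1^*\ge a_2^*\ge\cdots$.

We write $a'\succ a$ if $\sum_{i\le j}a_i'^*\ge\sum_{i\le j}a_i^*$ for all $j$. A norm is *symmetric* if it is invariant under permutations and sign changes. By Fan (1951), $a'\succ a$ implies $\|a'\|\ge\|a\|$ for every symmetric norm.

The letter $r$ denotes a positive even integer. Put
$$\tau_r=\sqrt r\,k^{1/(2r)}+bk_*^{1/r},\qquad \tau_\infty=\sqrt{\log(ek)}+b,\qquad \bar r=2\lceil\log(ek)\rceil .$$
We have $rk^{1/r}\ge r+\log k$, $\bar r\le4\log(ek)$ and $k^{1/\bar r}\le\sqrt e$. Under Assumption 1 below, $k_*\ge1$, and so
$$\tau_\infty\le\tau_r,\qquad \tau_{\bar r}\le3\tau_\infty,\qquad \max_{r\le\bar r}\|a\|_r/\tau_r\ge N(a)/3.\tag{2.1}$$

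### 2.2 Restructured statistical model

We observe $n$ independent copies of $(x,y)$, where
$$y=x^T\beta+\varepsilon,\qquad x\sim N(0,\Sigma),$$
$\varepsilon$ is independent of $x$, and $1\le k<p$. As in Shi, Li and Zhang (2022), set $z=x_G$, $w=x_{-G}$, $\theta=\beta_{-G}$ and $h=\beta_G-\beta_G^0$. Then
$$v:=y-z^T\beta_G^0=z^Th+w^T\theta+\varepsilon,\qquad z=\pi^Tw+u,$$
where $u\sim N(0,Q)$ is independent of $(w,\varepsilon)$. Let $\Sigma_w$ be the covariance matrix of $w$.

Let $\psi$ be bounded and Lipschitz, and let $\theta'$ be any vector. For $h\ne0$, Stein's identity, applied conditionally on $(w,\varepsilon)$, gives
$$E\big[u\{\psi(v)-w^T\theta'\}\big]=Qh\;E\psi'(v).\tag{2.2}$$
For $h=0$ the left side is zero.

Let $\sigma$ be the upper quartile of $|v|$. The *standardized deviation* is
$$\mu=\sqrt n\,Qh/\sigma,$$
with $\mu=0$ when $h=0$. The vector $Qh$ is also the signal in the power condition of Shi, Li and Zhang. The scale $\sigma$ is always finite, and $\sigma\le2(Ev^2)^{1/2}$.

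### 2.3 Estimation of the nuisance parameters

Take three disjoint subsamples of size $n_0=\lfloor n/3\rfloor$, and put $\eta=\sqrt{\log p/n}$. Let $M$ be the eigenvalue bound in Assumption 1.

On the first subsample, let $\hat\sigma$ be the $\lceil n_0/2\rceil$-th smallest $|v_i|$. Define $\psi(t)=\max\{-1,\min(1,t/\hat\sigma)\}$, with $\psi=0$ if $\hat\sigma=0$. Write $Z,W$ for the design matrices of this subsample. Compute the Dantzig selectors (Candès and Tao, 2007) and project them:
$$\tilde\pi_j\in\arg\min\{\|a\|_1:\|W^T(Z_j-Wa)\|_\infty\le C_0n_0\eta\},$$
$$\hat\pi\in\arg\min\{\max_j\|P_j-\tilde\pi_j\|_1:\|P\|_{\rm op}\le M\}.\tag{2.3}$$
Here $C_0$ is a sufficiently large constant depending on $M$.

On the second subsample, start from $D_0=0$. For $t=1,\dots,n_0$ set
$$g_t=\sinh(\eta D_{t-1}),\qquad \theta_t=M^{3/2}\frac{g_t}{\|g_t\|_2},\qquad D_t=D_{t-1}+w_t\{\psi(v_t)-w_t^T\theta_t\}.\tag{2.4}$$
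The function $\sinh$ acts entrywise, and $\theta_t=0$ if $g_t=0$. Put $\hat\theta=n_0^{-1}\sum_t\theta_t$. This vector need not be close to $\theta$. Its role is to make the residual nearly uncorrelated with every coordinate of $w$ in the population.

### 2.4 Simultaneous test

On the third subsample form the scores
$$\xi_i=(z_i-\hat\pi^Tw_i)\{\psi(v_i)-w_i^T\hat\theta\}\in\mathbb R^k,$$
with sample mean $\bar\xi$. Define
$$S_r=n^{r/2}\binom{n_0}{r}^{-1}\sum_{j=1}^k\ \sum_{i_1<\dots<i_r}\xi_{i_1j}\cdots\xi_{i_rj},$$
$$T_n=\max\Big\{\frac{\sqrt n\,\|\bar\xi\|_\infty}{\tau_\infty},\ \max_{r\le\bar r}\frac{(S_r)_+^{1/r}}{\tau_r}\Big\}.\tag{2.5}$$

**Algorithm 1** (One-sample test). *Input:* the data, $\beta_G^0$, the bounds $s$ and $M$, and a critical value $A$.

1. Compute $\psi$ and $\hat\pi$ on the first subsample.
2. Compute $\hat\theta$ by (2.4) on the second subsample.
3. Compute $T_n$ by (2.5) on the third subsample.
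4. Reject $H_0$ when $T_n>A$.

The programs in (2.3) are convex. The recursion for elementary symmetric polynomials gives all the $S_r$ in $O(nk\bar r)$ operations.

### 2.5 Theoretical results

**Assumption 1.**

(i) The eigenvalues of $\Sigma$ lie in $[1/M,M]$, where $M\ge2$.

(ii) $\max_j\|\pi_j\|_0\le s$.

(iii) $p\ge n$ and $1\le s\le c_0n/\log p$, where $c_0\le1$ is a sufficiently small constant depending on $M$.

Let $\mathcal P$ be the class of models satisfying Assumption 1. It places no restriction on $\theta$, $h$ or the law of $\varepsilon$. In the next two theorems, $C$ depends only on $M$.

**Theorem 1** (Size). *For every $A\ge C$ and every model in $\mathcal P$ with $h=0$,*
$$P(T_n>A)\le C(A^{-4}+n^{-1}).$$

Thus a sufficiently large multiple of $\alpha^{-1/4}$ is a valid critical value at level $\alpha$ once $n\ge2C/\alpha$.

**Theorem 2** (Power). *For every $A\ge C$ and every model in $\mathcal P$ with $h\ne0$,*
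$$P(T_n\le A)\le C\{A/N(\mu)+n^{-1}\}.$$
*If $\|\mu\|_\infty\ge CA\tau_\infty$, then also $P(T_n\le A)\le C(\|\mu\|_\infty^{-2}+n^{-1})$.*

Suppose that $\|\theta\|_2$ and $E\varepsilon^2$ are bounded, so that $\sigma\lesssim1+\|h\|_2$. The second bound then gives power tending to one under the signal condition of Shi, Li and Zhang,
$$\|Qh\|_\infty\ge\sqrt{\log p/n}\,(K_1\|h\|_2+K_2),$$
with $K_1,K_2$ large. It needs no sparsity of $\theta$ or $h$, and it allows $s\le\sqrt{n/\log p}$. The first bound covers many deviations that are far smaller in sup norm.

Exact asymptotic size can be retained. Take any test of asymptotic size $\alpha$, and reject in addition when $T_n>A_n$, where $A_n\to\infty$. By Theorem 1 the limiting size is unchanged. By Theorem 2 the power tends to one whenever $N(\mu)/A_n\to\infty$. This is the power enhancement device of Fan, Liao and Yao (2015).

For the converse, fix $\epsilon_0\in(0,1/2)$.

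**Assumption 2.** $k\le p/2$ and $\min(ks,n)\le p^{1/2-\epsilon_0}$.

For $k=1$ this is the dimension condition of Bradic, Fan and Zhu. Put $\Lambda=1$ if
$$ks\log p\le n\qquad\text{or}\qquad\sqrt k\,s\log p\le np^{-\epsilon_0},\tag{2.6}$$
and put $\Lambda=\sqrt{\log p}$ otherwise. Condition (2.6) implies $k_*=k\le n^2$.

**Theorem 3** (Lower bound for every profile). *Let Assumptions 1(iii) and 2 hold, and let $\delta\in(0,1)$. There are $c>0$ and $n_1$, depending only on $(\epsilon_0,\delta)$, such that the following holds for $n\ge n_1$. Let $a\in\mathbb R^k\setminus\{0\}$ satisfy*
$$N(a)\le c/\Lambda,\qquad\|a\|_2\le c\sqrt n/\Lambda .$$
*Then every test of level $\alpha$ on $\mathcal P$ has power at most $\alpha+\delta$ at some model in $\mathcal P$ with Gaussian errors, $\operatorname{Var}(v)=1$ and*
$$\mu\succ a,\qquad\sqrt n\,h/\sigma\succ a,\qquad\|h\|_0\le\|a\|_0 .$$

If $k\le n^2$, then $\tau_2\le3\sqrt n$. In that case the condition on $\|a\|_2$ follows from the one on $N(a)$, after reducing $c$.

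Now fix $\alpha,\delta>0$ with $\alpha+\delta<1$. For a family of alternatives indexed by $\rho$, the *minimax radius* is the infimum of those $\rho$ for which some level-$\alpha$ test has power at least $1-\delta$ on all of them.

**Corollary 1.** *Let Assumptions 1 and 2 and condition (2.6) hold, and let $n$ be large. The following hold with constants depending only on $(M,\epsilon_0,\alpha,\delta)$.*

*(a) For every symmetric norm, the minimax radius for the alternatives $\|\mu\|\ge\rho$ is of order*
$$\sup\{\|a\|:N(a)\le1\}.$$

*(b) For every $1\le m\le k$, the minimax radius for the alternatives $\|h\|_0\le m$, $\|h\|_2\ge\rho\sigma$ is*
$$\rho_m\asymp\sqrt{\frac mn}\ \min_{r}\Big\{\sqrt r\Big(\frac{\sqrt k}{m}\Big)^{1/r}+\frac{s\log p}{\sqrt n}\Big(\frac km\Big)^{1/r}\Big\}.\tag{2.7}$$

*Algorithm 1, with one critical value, attains all these rates.*

The two extreme cases of (2.7) are
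$$\rho_1\asymp\sqrt{\frac{\log(ek)}n}+\frac{s\log p}n,\qquad\rho_k\asymp\frac{k^{1/4}}{\sqrt n}+\frac{\sqrt k\,s\log p}n .$$
Without the term containing $s$, formula (2.7) is the sparse detection rate of the Gaussian sequence model (Collier, Comminges and Tsybakov, 2017).

## 3 Two-sample partial equivalence inference

Consider two independent samples of size $n$ from models of the above form, with parameters $(\beta_A,\Sigma_A)$ and $(\beta_B,\Sigma_B)$. We test $\beta_{A,G}=\beta_{B,G}$. The convolution of Zhu and Bradic (2016), in the group form of Shi, Li and Zhang, sets
$$v=y_A+y_B,\qquad z=x_{A,G}-x_{B,G},\qquad w=(x_{A,G}+x_{B,G},\ x_{A,-G},\ x_{B,-G}).$$
This is the model of Section 2.2 in dimension $2p$, with $h=(\beta_{A,G}-\beta_{B,G})/2$ and error $\varepsilon_A+\varepsilon_B$. The linear map from $(x_A,x_B)$ to $(z,w)$ has singular values $1$ and $\sqrt2$. This proves the following.

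**Corollary 2.** *Suppose that $\Sigma_A$ and $\Sigma_B$ satisfy Assumption 1(i), and that the convolved model satisfies Assumption 1(ii)–(iii). Then Theorems 1 and 2 hold for the convolved data, with $(p,M)$ replaced by $(2p,2M)$.*

We make no optimality claim for two samples.

## 4 Numerical illustration

The values in this section are computed from (2.7), not simulated. Let $m\asymp k^\varkappa$ and $b\asymp k^{-g}$, with $\varkappa\in(1/2,1)$ and $g>0$ fixed. Then
$$\rho_m\asymp\sqrt{m/n}\;k^{-E},\qquad E=\max_r\min\Big\{\frac{\varkappa-1/2}{r},\ g-\frac{1-\varkappa}{r}\Big\}.$$
The first term decreases in $r$, the second increases, and they meet at $r=1/(2g)$. The best order is therefore one of the two even integers nearest to $1/(2g)$. As $g$ decreases to zero, every even order becomes optimal in turn.

**Table 1.** Optimal exponents for $m\asymp k^{3/4}$.

| Range of $g$ | Best order $r$ | $E$ | Exponent from $r=2$ alone |
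|---|---|---|---|
| $[1/4,\infty)$ | 2 | $1/8$ | $1/8$ |
| $[3/16,1/4]$ | 2 | $g-1/8$ | $g-1/8$ |
| $[1/8,3/16]$ | 4 | $1/16$ | $g-1/8$ |
| $[5/48,1/8]$ | 4 | $g-1/16$ | $g-1/8$ |
| $[1/12,5/48]$ | 6 | $1/24$ | $g-1/8$ |

For example, take $k\asymp\sqrt n$, $p=n^3$ and $g=1/8$, and measure the nonzero coefficients in units of $\sigma/\sqrt n$. The nuisance-free threshold and the one-coefficient bias are both $k^{-1/8}$, but the true threshold is $k^{-1/16}$. The quadratic and maximum components of the test guarantee detection only at sizes $1$ and $\sqrt{\log k}$, respectively.

## 5 Conclusion

The norm (1.1) describes the detection boundary for a group of coefficients when the remaining coefficients are arbitrary. One test attains this boundary in every symmetric norm, without moment conditions on the errors.

The test needs bounds on $s$ and $M$, and its constants are conservative. The lower bound requires Assumption 2. When (2.6) fails, a factor $\sqrt{\log p}$ remains between the upper and lower bounds.

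## Supplement: Proofs

### S.1 The scores

In S.1 and S.2, the constants $c,C$ depend only on $M$. We use two standard facts: a product of sub-Gaussian variables is sub-exponential, and sums of independent sub-exponential variables obey Bernstein's inequality.

**Lemma 1.** *With probability at least $1-C/n$, $\max_j\|\hat\pi_j-\pi_j\|_1\le Cs\eta$.*

*Proof.* Apply Bernstein's inequality to the at most $p^2$ products $w_lu_j$. With probability at least $1-2/p$, every $\pi_j$ is feasible in its Dantzig program. On this event, $\Delta=\tilde\pi_j-\pi_j$ satisfies
$$\|\Delta\|_1\le2\sqrt s\|\Delta\|_2,\qquad\|W\Delta\|_2^2/n_0\le2C_0\eta\|\Delta\|_1 .$$
By Raskutti, Wainwright and Yu (2010, Theorem 1), with probability at least $1-Ce^{-cn}$, all vectors $\Delta$ satisfy
$$\|W\Delta\|_2/\sqrt{n_0}\ge\tfrac14\|\Sigma_w^{1/2}\Delta\|_2-9\sqrt{M\log p/n_0}\,\|\Delta\|_1 .$$
For our $\Delta$ and small $c_0$, the right side is at least $\|\Delta\|_2/(8\sqrt M)$. Hence $\|\Delta\|_1\le Cs\eta$.

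Finally, $\operatorname{Var}(z)-\pi^T\Sigma_w\pi$ is positive semidefinite, so $\|\pi\|_{\rm op}\le M$. Thus $\pi$ is feasible in the projection step, which at most doubles the largest column error. ∎

**Lemma 2.** *Condition on the first subsample, and let $\omega=E[w\psi(v)]$. Then $\|\hat\theta\|_2\le M^{3/2}$. With probability at least $1-C/n$, $\|\omega-\Sigma_w\hat\theta\|_\infty\le C\eta$.*

*Proof.* The first claim is immediate. Let $X_t=D_t-D_{t-1}$, and let $E_t$ denote expectation given the past. Put $m_t=E_tX_t=\omega-\Sigma_w\theta_t$. Since $|\psi|\le1$, we have $\|\omega\|_2\le\sqrt M$. Therefore
$$g_t^Tm_t\le\sqrt M\|g_t\|_2-M^{3/2}M^{-1}\|g_t\|_2=0 .$$

Given the past, each $X_{tl}$ has sub-exponential norm at most $C$. As $\eta^2\le c_0$,
$$E_te^{\pm\eta X_{tl}}\le1\pm\eta m_{tl}+C\eta^2,\qquad E_te^{\pm\eta(X_{tl}-m_{tl})}\le1+C\eta^2 .$$
For $\Phi_t=\sum_l\cosh(\eta D_{tl})$, the first inequality gives
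$$E_t\Phi_t\le(1+C\eta^2)\Phi_{t-1}+\eta g_t^Tm_t\le(1+C\eta^2)\Phi_{t-1}.$$
Hence $E\Phi_{n_0}\le p^{1+C}$. By Markov's inequality, $\|D_{n_0}\|_\infty\le C\log p/\eta$ with probability at least $1-1/p$.

The second inequality gives the same conclusion for $D_{n_0}-\sum_tm_t$. Subtract the two bounds, and use $\sum_tm_t=n_0(\omega-\Sigma_w\hat\theta)$. ∎

**Lemma 3.** *There is an event of probability at least $1-C/n$, determined by the first two subsamples, on which the following holds conditionally on them. The $\xi_i$ are i.i.d., their coordinates have sub-exponential norm at most $C$, and $\Gamma=\operatorname{Var}(\xi_i)$ satisfies $\|\Gamma\|_{\rm op}\le C$. Moreover,*
$$\nu:=\sqrt n\,E\xi_i=\kappa\mu+B,\qquad\kappa\ge\tfrac14,\qquad\|B\|_\infty\le Cb,\qquad\|B\|_r\le Cbk_*^{1/r}\ \text{ for all }r.$$

*Proof.* For a unit vector $a$, the variable $a^T\xi_i$ is a product of two sub-Gaussian variables with bounded norms. This uses $\|\hat\pi\|_{\rm op}\le M$ and $\|\hat\theta\|_2\le M^{3/2}$, and it proves the moment claims.

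By (2.2), the decomposition of $\nu$ holds with
$$B=\sqrt n(\pi-\hat\pi)^T(\omega-\Sigma_w\hat\theta),\qquad\kappa=(\sigma/\hat\sigma)\,P(|v|<\hat\sigma).$$
If $h=0$, we may take $\kappa=1$. If $h\neq0$, then $v$ has a positive density. By Hoeffding's inequality, $\hat\sigma$ lies between the lower and upper quartiles of $|v|$ with probability at least $1-2e^{-cn}$. On that event $\kappa\ge1/4$.

Lemmas 1 and 2 give $\|B\|_\infty\le Cb$. The spectral norm bounds give $\|B\|_2\le C\sqrt n$. Hence
$$\|B\|_r^r\le\min\{k(Cb)^r,\ (Cb)^{r-2}C^2n\}=(Cb)^rk_* .\qquad∎$$

From here to the end of S.2 we condition on the first two subsamples and work on this event. Note that $\bar r\le n_0$ for small $c_0$.

**Lemma 4.** *For $r\le\bar r$, we have $ES_r=\|\nu\|_r^r$ and, with the convention $0^0=1$,*
$$\operatorname{Var}S_r\le\sum_{l=1}^r\binom rl(C_1r)^l\sum_j|\nu_j|^{2(r-l)},\tag{S.1}$$
*where $C_1$ depends only on $M$. Also, for $1\le l\le r$,*
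$$\sum_j|\nu_j|^{2(r-l)}\le k^{l/r}\|\nu\|_r^{2(r-l)}.\tag{S.2}$$

*Proof.* Write $\sqrt n\,\xi_i=\nu+\zeta_i$. Expanding the products gives
$$S_r=\sum_{l=0}^r\binom rl\binom{n_0}l^{-1}\sum_{|I|=l}\sum_j\nu_j^{r-l}\prod_{i\in I}\zeta_{ij}.$$
Terms with different index sets $I$ are orthogonal. Therefore
$$\operatorname{Var}S_r=\sum_{l=1}^r\binom rl^2\binom{n_0}l^{-1}n^l\sum_{j,j'}\nu_j^{r-l}\,\Gamma_{jj'}^l\,\nu_{j'}^{r-l}.$$
The matrix $(\Gamma_{jj'}^l)$ is a principal submatrix of $\Gamma^{\otimes l}$, so its norm is at most $C^l$. Also $\binom rl/\binom{n_0}l\le(r/n_0)^l$. This proves (S.1).

For $l\le r/2$, (S.2) follows from monotonicity of the norms. For $l>r/2$, Hölder's inequality gives it with the factor $k^{(2l-r)/r}\le k^{l/r}$. ∎

### S.2 Size and power

*Proof of Theorem 1.* Under $H_0$ we have $\nu=B$. Lemma 4 and the binomial theorem give
$$ES_r^2\le(\|\nu\|_r^2+C_1rk^{1/r})^r\le(C\tau_r)^{2r}.$$
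Thus $P\{S_r>(A\tau_r)^r\}\le(C/A)^{2r}$. For large $A$, these probabilities sum to at most $2(C/A)^4$.

For large $A$ we also have $\|\nu\|_\infty\le Ab$. Since $\log(ek)\le n$, Bernstein's inequality gives
$$P(\sqrt n\|\bar\xi\|_\infty>A\tau_\infty)\le2ke^{-cA\log(ek)}\le2e^{-cA}.$$
Adding the exceptional probability from Lemma 3 completes the proof. ∎

*Proof of Theorem 2.* Apply Chebyshev's inequality at a coordinate where $|\nu_j|$ is largest. This shows that
$$\|\nu\|_\infty\ge2A\tau_\infty\quad\Longrightarrow\quad P(T_n\le A)\le C/\|\nu\|_\infty^2.\tag{S.3}$$
Since $\|\nu\|_\infty\ge\|\mu\|_\infty/4-Cb$, the second claim of the theorem follows.

For the first claim, we may assume that $N(\mu)/A$ exceeds a large constant, since the bound is trivial otherwise. Put $H^2=N(\mu)/(24A)$, so that $H\ge2$. By (2.1) and Lemma 3, some $r\le\bar r$ satisfies
$$\|\nu\|_r\ge\{N(\mu)/12-C\}\tau_r\ge H^2A\tau_r .$$

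If $\|\nu\|_\infty\ge\|\nu\|_r/H$, then $\|\nu\|_\infty\ge HA\tau_\infty$. In this case (S.3) bounds the error probability by $C/H^2$.

Suppose instead that $\|\nu\|_\infty<\|\nu\|_r/H$. Taking $A^2\ge C_1$, we have $C_1rk^{1/r}\le H^{-2}\|\nu\|_r^2$. For $l\le r/2$,
$$\sum_j|\nu_j|^{2(r-l)}\le\|\nu\|_\infty^{r-2l}\|\nu\|_r^r\le H^{2l-r}\|\nu\|_r^{2(r-l)} .$$
For $l>r/2$, use (S.2) and $H^{-2l}\le H^{-r}$. In both cases the $l$-th term of (S.1) is at most $\binom rlH^{-r}\|\nu\|_r^{2r}$. Hence
$$\operatorname{Var}S_r\le(2/H)^r(ES_r)^2\le4H^{-2}(ES_r)^2 .$$
Since $(A\tau_r)^r\le ES_r/2$, Chebyshev's inequality bounds the error probability by $16/H^2$. ∎

### S.3 Hiding a bias vector

In the remaining lemmas, $C$ is an absolute constant. Put
$$c_1=\min(\epsilon_0/8,\,1/40),\qquad b_0=c_1b/\Lambda,\qquad\mathcal B=\{B\in\mathbb R^k:\|B\|_\infty\le b_0,\ \|B\|_2^2\le k_*b_0^2\}.$$

For $t\in\mathbb R^k$ with $\|t\|_2\le1/4$, let
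$$\Xi_t=\begin{pmatrix}I+tt^T&t\\t^T&1\end{pmatrix}.$$
Let $\|\pi\|_{\rm op}^2\le3c_1$ and $\|\omega\|_2^2\le4c_1$. Denote by $P_{t,\pi,\omega}$ the law of $n$ independent centered Gaussian vectors $(z,v,w)$ such that $(z,v)$ has covariance matrix $\Xi_t$ and
$$\operatorname{Var}(w)=I,\qquad Ewz^T=\pi,\qquad Ewv=\omega .$$

We have $\|\Xi_t-I\|_{\rm op}\le5/16$ and $7c_1\le3/16$. Hence the matrix $\Xi_t-(\pi,\omega)^T(\pi,\omega)$ has all eigenvalues at least $1/2$, and the law is well defined. It is a linear model with Gaussian errors, and its design eigenvalues lie in $[1/2,2]$. The regression of $z$ on $w$ has coefficient matrix $\pi$, and
$$Q=I+tt^T-\pi^T\pi,\qquad Qh=t-\pi^T\omega.\tag{S.4}$$

**Lemma 5.** *Let $\|t\|_2\le1/4$ and $\sqrt n\,d\in\mathcal B$, and let $n$ be large. There is a prior on pairs $(\pi,\omega)$ as above such that, almost surely,*
$$\pi^T\omega=d,\qquad\max_j\|\pi_j\|_0\le s,\qquad\pi_j=0\ \text{ whenever }d_j=0 .$$
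*The mixture $\bar P$ of the laws $P_{t,\pi,\omega}$ satisfies $\mathrm{KL}(\bar P\,\|\,P_{t,0,0})\le Cp^{-\epsilon_0}$.*

*Proof.* If $d=0$, take $(\pi,\omega)=0$. Otherwise put
$$\omega_0=\sqrt{c_1\log p/n},\qquad\lambda=\log p/\Lambda^2,\qquad\gamma=\sqrt{k_*}\,s\log p/n\le1 .$$

*Step 1: construction.* Start with the singletons of the support of $d$, which we call cells. Merge two cells whenever their union $I$ has $n\|d_I\|_2^2\le b_0^2$. At the end, at most one cell has $n\|d_I\|_2^2\le b_0^2/2$. The number $J$ of cells therefore satisfies $J\le\min(k,3k_*)$.

Perform $s$ independent rounds, each starting with all cells in a pool. While the pool holds $P\ge1$ cells, remove $\lceil\gamma\sqrt P\rceil$ of them uniformly at random. If $U$ is their union, create the row
$$f=\big(d_U/(s\omega_0),\ \omega_0\big)\in\mathbb R^{k+1},$$
where $d_U$ is $d$ with its entries outside $U$ set to zero.

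Each removal decreases $\sqrt P$ by at least $\gamma/2$. A round thus has at most $\min(J,2\sqrt J/\gamma)$ rows. The total number $R$ of rows is deterministic, and
$$R\le\min(ks,\ 4n/\log p)\le4p^{1/2-\epsilon_0}.$$

Choose $R$ disjoint blocks of coordinates of $w$, each of size $q=\lfloor(p-k)/R\rfloor\ge p/(4R)$. Place the $l$-th row $f_l$ in the matrix $(\pi,\omega)$ at an independent uniform position $i_l$ of the $l$-th block. All other rows are zero.

Each cell is used exactly once per round. This gives the three almost sure properties. Also $\|\omega\|_2^2=R\omega_0^2\le4c_1$.

A cell contributes at most $c_1\lambda/n$ to the squared norm of a row, and $\lambda\le\log p$. Within a round, the rows of $\pi$ have disjoint supports. Consequently
$$\|\pi\|_{\rm op}^2\le s(\gamma\sqrt{3k_*}+1)\frac{c_1\log p}n=c_1\Big(\sqrt3\gamma^2+\frac{s\log p}n\Big)\le3c_1 .$$

*Step 2: reduction to one row.* Reveal the data on $(z,v)$ first, and then the blocks of $w$ in order. The data on $(z,v)$ have the same law under $\bar P$ and $P_{t,0,0}$. The coordinates of $w$ outside the blocks are independent noise under both laws. By the chain rule, the divergence is a sum of $R$ conditional divergences.

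By convexity, the $l$-th term can only increase if we also condition on the first $l-1$ rows and their positions. Given these, the data revealed earlier are independent of $(f_l,i_l)$. For one observation, put
$$\zeta=(z,v)-\sum_{j<l}f_jw_{i_j}.$$
Its covariance matrix $\Xi=\Xi_t-\sum_{j<l}f_jf_j^T$ satisfies $\|\Xi^{-1}\|_{\rm op}\le2$.

The vector $\zeta$ and the $l$-th block are jointly independent of the earlier blocks. In the $l$-th block, only $w_{i_l}$ is correlated with $\zeta$, and $Ew_{i_l}\zeta=f_l$. The $l$-th term is thus at most the expected $\chi^2$ divergence between this mixture and the law under which the block is independent noise.

Let $f,f'$ be two conditionally independent copies of $f_l$. For one observation, the inner product of the two likelihood ratios is $1$ if the positions differ. If the positions agree, Mehler's formula gives the value $(1-f^T\Xi^{-1}f')^{-1}$. Hence the $\chi^2$ divergence equals
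$$q^{-1}\{E(1-f^T\Xi^{-1}f')^{-n}-1\}.$$

*Step 3: the overlap.* For an integer $j\ge1$, put $Y_j=Ef^{\otimes j}$. Then
$$E(f^T\Xi^{-1}f')^j=\langle Y_j,(\Xi^{-1})^{\otimes j}Y_j\rangle\le2^j\|Y_j\|^2=E(2f^Tf')^j .$$
The power series of $(1-x)^{-n}$ has positive coefficients, and $0\le2f^Tf'\le14c_1\le1/2$. Therefore
$$E(1-f^T\Xi^{-1}f')^{-n}\le Ee^{4nf^Tf'}\le p^{4c_1}Ee^{4c_1\lambda O},$$
where $O$ is the number of cells shared by the two copies.

If only one cell is drawn, the last expectation is at most $p^{4c_1}$. Otherwise $\gamma\sqrt P>1$, and at most $2\gamma\sqrt P$ cells are drawn. The moment generating function of a hypergeometric variable is bounded by that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Hence
$$Ee^{4c_1\lambda O}\le\exp\{4\gamma^2(e^{4c_1\lambda}-1)\}.$$
There are three cases.

- If $\Lambda=\sqrt{\log p}$, then $\lambda=1$ and the bound is at most $e$.
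- If the first condition in (2.6) holds, then $\gamma\sqrt P\le\gamma\sqrt k\le1$, so only one cell is ever drawn.
- If the second condition in (2.6) holds, then $\gamma^2p^{4c_1}\le1$ and the bound is at most $e^4$.

In all cases, each of the $R$ terms is at most $e^4p^{8c_1}/q$. Their sum is at most $4e^4R^2p^{\epsilon_0-1}\le Cp^{-\epsilon_0}$. ∎

### S.4 Matching a profile by bias

Put $\tau_r'=\sqrt r\,k^{1/(2r)}$ and $\tau_r''=b_0k_*^{1/r}$.

**Lemma 6.** *For each $\delta'\in(0,1)$ there are an integer $K$ and a constant $c>0$ with the following property. Let $a\ne0$ satisfy $\|a\|_r\le c(\tau_r'+\tau_r'')$ for all $r$. If $k_*<k$, suppose also that $\|a\|_2\le c\tau_2''$. Then there are random vectors $B_0,B_1,\Theta$ such that:*

*(i) for every $\varsigma\in[0,\sqrt2]$ and an independent $g\sim N(0,I_k)$, the laws of $\varsigma B_0+g$ and $\varsigma(\Theta+B_1)+g$ are within $\delta'$ in total variation;*

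*(ii) $\Theta$ and $B_1$ have disjoint supports, and with probability at least $1-\delta'$,*
$$B_0,B_1\in\mathcal B,\qquad\|\Theta\|_0\le\|a\|_0,\qquad\|\Theta\|_2\le K\|a\|_2,\qquad K\Theta\succ a .$$

*Proof.* We may assume that the nonzero entries of $a$ are $a_1\ge\dots\ge a_m>0$. We choose $K\ge32$ large and then $c$ small. Put $b_1=\sqrt c\,b_0$, $k_1=\lceil k/2\rceil$ and $k_2=k-k_1$. The constructions on the first $k_1$ and the last $k_2$ coordinates are independent.

*Step 1: the largest entry.* On the first $k_1$ coordinates, let $B_1=0$. Let $\Theta$ have a single nonzero entry $\pm a_1$ there, with uniform sign and position.

If $a_1\le b_1$, give $B_0$ the same law on these coordinates. Otherwise set $B_0=0$ on them. In the latter case, the hypothesis at $r=\bar r$ gives $a_1\le3c\{\sqrt{\log(ek)}+b_0\}$. Since $b_0<a_1/\sqrt c$, it follows that $a_1\le6c\sqrt{\log(ek)}$ for small $c$. The $\chi^2$ divergence on these coordinates is then
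$$\{\cosh(\varsigma^2a_1^2)-1\}/k_1\le e(72c^2)^2,$$
because $\cosh(xy)-1\le x^2e^y/2$ for $0\le x\le1$ and $y\ge0$.

If $m<K$, set all remaining coordinates to zero. Then (i) and (ii) hold. From now on let $m\ge K$, so that $k_2\ge k/3$.

*Step 2: a matching signed measure.* Let $[x]$ denote the uniform law on $\{-x,x\}$. Define
$$F_a=\frac1{16k_2}\sum_{t\le m}[a_t],$$
a measure of mass at most $3/16$. Let $L$ be the largest $r$ with $\tau_r''\ge\tau_r'$, and let $L=0$ if there is none. If $L=0$, put $F=0$.

If $L>0$, let $D=L/2$. Let $\ell_0,\dots,\ell_D$ be the Lagrange polynomials for the nodes $y_i=ib_1^2/D$. Put
$$F=\frac1{16k_2}\Big(\sum_{t\le m:\,a_t\le b_1}[a_t]+\sum_{t:\,a_t>b_1}\sum_{i=1}^D\ell_i(a_t^2)\,[\sqrt{y_i}]\Big).$$
This signed measure is supported on $[-b_1,b_1]$. By symmetry, and by interpolation with $y_0=0$, it has the same moments of orders $1,\dots,L$ as $F_a$.

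For $y>b_1^2$,
$$\sum_i|\ell_i(y)|\le\sum_i\frac{(Dy/b_1^2)^D}{i!\,(D-i)!}\le(2ey/b_1^2)^D .$$
Since $\|a\|_L\le2c\tau_L''$, we obtain
$$\sum_{t:\,a_t>b_1}\sum_i|\ell_i(a_t^2)|\le(8ec)^Dk_*\le8eck_* .$$
Thus $|F|$ has mass at most $1/4$ for small $c$.

When $L>0$ we also have $\|a\|_2\le2c\tau_2''$. This is assumed if $k_*<k$. If $k_*=k$, then $\tau_r''/\tau_r'$ decreases in $r$, so $\tau_2''\ge\tau_2'$ and the bound follows. Consequently, for any value of $L$,
$$k_2\int x^2\,d|F|\le Cc^2k_*b_0^2.\tag{S.5}$$

*Step 3: the priors.* Let $F=F_0-F_1$ be the Jordan decomposition. On the last $k_2$ coordinates, draw the entries of $B_0$ independently from $F_0$, with the remaining mass at zero.

Draw the pairs $(\Theta_j,B_{1j})$ independently from the following law. It puts the measure $F_a$ on points $(x,0)$, the measure $F_1$ on points $(0,x)$, and the remaining mass at $(0,0)$. The supports of $\Theta$ and $B_1$ are then disjoint. Both one-coordinate priors have mass at least $1/2$ at zero.

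Let $\Delta_j=\int x^j\,d(F_a-F)$ be the difference of their $j$-th moments, for $j\ge1$. It vanishes if $j$ is odd or $j\le L$. For even $r>L$ we have $\tau_r''<\tau_r'$, so (S.5) gives
$$k_2|\Delta_r|\le\|a\|_r^r+Cc^2b_1^{r-2}k_*b_0^2\le(C\sqrt c\,\tau_r')^r .$$

Let $\varphi_0$ and $\varphi_1$ be the densities of one observed coordinate under the two priors. Let $\varphi$ be the standard normal density, so that $\varphi_0\ge\varphi/2$. The Hermite expansion and the inequality $r^r/r!\le e^r$ yield
$$k_2\,\chi^2(\varphi_1\|\varphi_0)\le2k_2\sum_{r>L}\frac{\varsigma^{2r}\Delta_r^2}{r!}\le\frac{2k}{k_2}\sum_{r\ge2}(Cc)^r\le Cc^2 .$$
Together with Step 1 and Pinsker's inequality, this proves (i) for small $c$.

*Step 4: the constraints.* For $i=0,1$ we have $\|B_i\|_\infty\le b_1$ and, by (S.5), $E\|B_i\|_2^2\le Cck_*b_0^2$. Also $E\|\Theta\|_2^2\le2\|a\|_2^2$. By Markov's inequality, the constraints $B_i\in\mathcal B$ and $\|\Theta\|_2\le K\|a\|_2$ fail with total probability at most $Cc+2/K^2$.

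Label each draw from $F_a$ by its index in $\{1,\dots,m\}$. Let $V_t$ count the draws with label at most $t$. It is binomial with mean $t/16$, so Chernoff's bounds give
$$P(V_t<t/32)\le e^{-t/128},\qquad P(V_m\ge m)\le(e/16)^m .$$
For large $K$, with probability at least $1-\delta'/2$, we have $V_m<m$ and $V_t\ge t/32$ for all $K\le t\le m$.

On this event, $\|\Theta\|_0\le m$. Moreover $\Theta^*_{\lceil t/K\rceil}\ge a_t$ for every $t\le m$, where the entry from Step 1 covers $t\le K$. Summing over $t\le j$ gives $K\Theta\succ a$. ∎

### S.5 The lower bound and the minimax radii

*Proof of Theorem 3.* Take $K$ from Lemma 6 with $\delta'=\delta/4$. We have $\tau_r/\Lambda\le(\tau_r'+\tau_r'')/c_1$. If $k_*<k$, then also $\sqrt n/\Lambda=\tau_2''/c_1$. Hence Lemma 6 applies to $2Ka$ when the constant $c$ in the theorem is small enough.

Under $P_{t,0,0}$, the data on $(v,w)$ have a law that does not depend on $t$. Let $V\in\mathbb R^n$ and $Z\in\mathbb R^{n\times k}$ collect the observations on $v$ and $z$. Given $V$, the statistic $Z^TV/\|V\|_2$ is sufficient for $t$. Its law is $N(\varsigma\sqrt n\,t,I_k)$, with $\varsigma=\|V\|_2/\sqrt n$. By Chebyshev's inequality, $P(\varsigma>\sqrt2)\le2/n$.

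Condition the priors of Lemma 6 on the event in (ii). This changes each prior by at most $\delta'$ in total variation. The mixtures of $P_{t,0,0}$ over $t=B_0/\sqrt n$ and over $t=(\Theta+B_1)/\sqrt n$ are therefore within $3\delta'+2/n$ of each other.

On the conditioning event, $\|B_i\|_2/\sqrt n\le c_1$ and $\|\Theta\|_2/\sqrt n\le2K^2c\le1/8$. Thus $\|t\|_2\le1/4$ in both mixtures. We now replace each component by a mixture from Lemma 5.

*Null models.* For $t=B_0/\sqrt n$, take $d=t$. By (S.4), all resulting models have $h=0$.

*Alternative models.* Put $t_1=\Theta/\sqrt n$, $t_2=B_1/\sqrt n$ and $\vartheta=(1+\|t_1\|_2^2)^{-1}$. For $t=t_1+t_2$, take $d=\vartheta t_2$. The supports of $t_1$ and $t_2$ are disjoint, so $\pi t_1=0$ and $t^Tt_1=\|t_1\|_2^2$. By (S.4),
$$Q(\vartheta t_1)=t_1+(1-\vartheta)t_2=t-d=Qh .$$
Hence $h=\vartheta t_1$, and $\|h\|_0\le\|a\|_0$.

Here $v\sim N(0,1)$, so $\sigma<1.2$. Also $\vartheta\ge64/65$. Both $\mu$ and $\sqrt n\,h/\sigma$ are therefore at least $\Theta/2$ in modulus, coordinate by coordinate. Since $K\Theta\succ2Ka$, both dominate $a$ in the order $\succ$.

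All these models lie in $\mathcal P$. By Lemma 5 and Pinsker's inequality, the null and alternative mixtures are within
$$3\delta/4+2/n+Cp^{-\epsilon_0/2}$$
in total variation. This is at most $\delta$ for large $n$. The average power of any level-$\alpha$ test over the alternative models is thus at most $\alpha+\delta$, and so is its power at one of them. ∎

*Proof of Corollary 1.* Choose $A$ by Theorem 1. Use Theorem 3 with $(1-\alpha-\delta)/2$ in place of $\delta$. Under (2.6), its condition on $\|a\|_2$ follows from its condition on $N(a)$.

(a) Let $\rho_*=\sup\{\|a\|:N(a)\le1\}$. If $\|\mu\|\ge D\rho_*$, then $N(\mu)\ge D$. Theorem 2 with a large constant $D$ gives the upper bound. Theorem 3, applied to a small multiple of a vector attaining $\rho_*$, gives the lower bound.

(b) The eigenvalues of $Q$ are at least $1/M$, because $Q^{-1}$ is a principal submatrix of $\Sigma^{-1}$. If $\|h\|_0\le m$, Hölder's inequality on the support of $h$ gives, for every $r$,
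$$\|h\|_2^2/M\le h^TQh\le\|h\|_2\,m^{1/2-1/r}\|Qh\|_r .$$
Hence
$$N(\mu)\ge\frac{\sqrt n\,\|h\|_2}{M\sigma\sqrt m\,\min_rm^{-1/r}\tau_r},$$
and Theorem 2 gives the upper bound. For the lower bound, apply Theorem 3 to a vector with $m$ nonzero entries, each equal to $c\min_rm^{-1/r}\tau_r$. ∎
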